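# Undecidability of Constant Top Fan-in for Depth-3 Circuits over ℂ of Unrestricted Formal Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that there are constants $n,d,k$ for which no algorithm decides whether an $n$-variate integer polynomial of degree at most $d$ has a depth-3 circuit of top fan-in $k$ (a $\Sigma\Pi\Sigma(k)$ circuit) over $\mathbb C$, when the formal degree of the circuit is unrestricted. Consequently, the size of the smallest such circuit has no computable bound in terms of the polynomial. For homogeneous circuits over $\mathbb C$ the question is decidable, and we prove that it is W[1]-hard with parameter $k+n$.

Saraf, Shringi and Varadarajan recently gave a quasi-polynomial reconstruction algorithm for constant $k$, which may return a generalized circuit when the rank is small. They asked about proper learning and its hardness in that regime. Our results show that a proper learner over $\mathbb C$ cannot run in any time computable from the polynomial alone, even at constant rank. They do not exclude a learner that, for each fixed $k$, is polynomial in the size of the hidden circuit.

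## 1 Introduction

A depth-3 arithmetic circuit writes a polynomial as a sum of products of affine forms. Its *top fan-in* is the number of products, and its *formal degree* is the largest degree of a product. In the *reconstruction* problem we are given black-box access to such a circuit and must find an equivalent one. The learner is *proper* if its output belongs to the same class as the hidden circuit.

**Reconstruction for $\Sigma\Pi\Sigma(k)$ circuits.** Following [Shp07, KS09, Sin16, SS25], Saraf, Shringi and Varadarajan [SSV25] obtained quasi-polynomial reconstruction for every constant $k$ over $\mathbb R$, $\mathbb C$ and finite fields of large characteristic. Their algorithm is proper when the product gates are pairwise far apart in rank. Otherwise it returns a *generalized* circuit, whose gates may also contain an arbitrary polynomial in few linear forms. Their main open question concerns proper learning at small rank, and they ask for hardness results as well. For multilinear, set-multilinear and powering circuits, proper learning is fixed-parameter tractable in $k$ [PSV24, BS25].

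**Formal degree.** The products in a circuit can have much larger degree than their sum, and this can save many gates. Ben-Or's formula for the elementary symmetric polynomials is the classical example (see [NW97]). Kumar [Kum18] showed that, for approximate computation, a large formal degree brings the top fan-in of every form of degree $d$ down to $d+1$. He asked how much of this tradeoff holds for exact computation. We show that the exact tradeoff is not computable.

**Hardness of decomposition problems.** Tensor rank is NP-hard [Hås90]. Over $\mathbb Z$, tensor rank [Shi16] and sparsification by shifts [CGS23] are undecidable. Those two results use the arithmetic of the coefficient ring, and both problems are decidable over $\mathbb C$. Closer in spirit is the recent undecidability of whether an ideal contains a polynomial with few terms (see [Con26] and its references), where the degree of the witness is also unbounded. We know of no earlier hardness result for bounded top fan-in over $\mathbb C$.

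**Our result (informal):** *Over $\mathbb C$, with no restriction on formal degree, the polynomials of top fan-in at most $k$ can meet a line in any infinite recursively enumerable set.*

**Some definitions.** A *gate* is a nonzero constant times a product of nonconstant affine forms over $\mathbb C$. We write $\tau(f)$ for the least number of gates whose sum is $f$. The *Chow rank* of a form of degree $d$ is the least number of products of $d$ homogeneous linear forms whose sum is that form. Equivalently, it is the least top fan-in of a homogeneous circuit.

### 1.1 Our Results

**Theorem 1.1.** *Let $\mathcal S\subseteq\mathbb N$ be infinite and recursively enumerable. There are $n,k\in\mathbb N$ and $f_0,f_1\in\mathbb Z[x_1,\dots,x_n]$ such that*
$$\{\nu\in\mathbb C:\ \tau(f_0+\nu f_1)\le k\}=\mathcal S .$$

In particular, the condition $\tau(f)\le k$ need not define a constructible set, even when the degree and the number of variables are fixed.

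**Corollary 1.2.** *For every sufficiently large $k$ there are $n,d$ such that the following hold for $n$-variate integer polynomials $f$ of degree at most $d$, given by their coefficients.*

1. *It is undecidable whether $\tau(f)\le k$.*
2. *For every total computable function $\beta$, there is such an $f$ with $\tau(f)\le k$ for which every $\Sigma\Pi\Sigma(k)$ circuit over $\mathbb C$ has formal degree greater than $\beta(f)$.*

The same construction gives a lower bound for homogeneous circuits, the model to which [SSV25] reduces.

**Theorem 1.3.** *Given $k$ and an $n$-variate form with rational coefficients (as a list of monomials, with exponents in unary), it is W[1]-hard, with parameter $k+n$, to decide whether its Chow rank over $\mathbb C$ is at most $k$.*

**Remark 1.4** (Proper and improper learning). The polynomials in Corollary 1.2 have constantly many variables. All their circuits therefore have constant rank, and interpolation finds a generalized circuit for them in polynomial time. By item 2, a proper learner cannot even write its output within a computable time bound.

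**Remark 1.5** (Scope). The constants in Corollary 1.2 are very large, and we prove nothing for $k=2$. The running time in [SSV25] depends on the size of the hidden circuit, and Corollary 1.2 does not rule out a proper learner that is efficient in that measure. Theorem 1.3 concerns the decision problem. It excludes time $g(k,n)$ times a fixed polynomial in the input length, unless FPT = W[1].

**Outline of the paper.** Section 2 is an overview and Section 3 contains preliminaries. Section 4 proves two structural lemmas, which Section 5 uses to determine the top fan-in of a family of polynomials exactly. Section 6 derives a general reduction, and Section 7 proves the results above.

## 2 Proof Overview

Integers enter through one fact. Up to normalization, $a(x)-b(y)$ is a gate only if it is $x^N-y^N$. The derivatives of $x^N$ at $1$ reveal $N$ and $N^2$, so linear conditions on derivatives can express Diophantine equations. Reading exponents from derivatives is a known device; see for example [JKK17].

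This makes the following *completion problem* undecidable. Given a polynomial $h$ and gates $M_i$, minimize $\tau(h+\sum_i a_i(x_i)M_i)$ over univariate polynomials $a_i$ of any degree.

The main work is to reduce completion to computing $\tau$. For scalars $a_i$, this resembles adjoining rank-one slices to a tensor [Hås90, Shi16]. Here a fixed polynomial must offer a free choice among polynomials of every degree. We proceed in three steps.

1. We define a *wire*, a combination of the products $G_t=\prod_{j=1}^L(u_j+tw_j)$ with coefficients in $\mathbb C[x]$. Any $L+2$ of the $G_t$ are linearly dependent, as in Ben-Or's interpolation. So any multiple $a(x)$ of a dependency can be added to a circuit for the wire.
2. We prove that a long wire has an optimal circuit of the expected shape. This must hold against circuits of arbitrary formal degree, so counting parameters does not help. We combine the substitution method (as in [SW01]), rank bounds for identities, and a multiplicity estimate in which the formal degree cancels.
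3. A circuit could spend its choice of $a(x)$ on cancelling one of its own gates. We attach a pencil of plane cubics that charges one extra gate for doing so.

## 3 Preliminaries

**Notation.** We write $[L]=\{1,\dots,L\}$ and $\mathbb P^1=\mathbb C\cup\{\infty\}$.

### 3.1 Depth-3 Circuits

We use the following facts freely. A nonzero univariate polynomial is a gate, and so is a factor of a gate. An affine substitution turns a gate into a gate or zero, so it cannot increase $\tau$. If a gate $M$ shares no variable with $f$, then $\tau(Mf)=\tau(f)$. A *rational gate* is a quotient of two gates.

### 3.2 Rank Bounds and Other Known Results

**Theorem 3.1** ([SS13] with [BDWY13, DSW14]; see [SSV25, Theorem 3.5]). *There is a computable function $R$ with the following property. Suppose that at most $\kappa$ products of complex linear forms sum to zero, have no common factor, and have no vanishing proper nonempty subsum. Then their linear factors span a space of dimension at most $R(\kappa)$.*

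The bound does not depend on the degree.

**Theorem 3.2** (Waldschmidt–Skoda [Wal77, Sko77]). *Suppose that a nonzero polynomial of degree $e$ vanishes to order at least $D$ at each point of a finite set in $\mathbb C^r$. Then a nonzero polynomial of degree at most $re/D$ vanishes on that set.*

This also holds over $\mathbb C(x)$, since that field embeds in $\mathbb C$ and the conclusion is a rank condition.

**Theorem 3.3** (Davis–Putnam–Robinson–Matiyasevich [Mat70]). *Every recursively enumerable subset of $\mathbb N$ has the form $\{\nu\in\mathbb N:\exists X\in\mathbb N^r,\ P(\nu,X)=0\}$ for an integer polynomial $P$.*

### 3.3 Wires

We use *base variables* $v$, one of which is $x$, and *tags* $u_j,w_j$ for $j\in[L]$. A *tag form* is a homogeneous linear form in the tags. Every affine form is the sum of a tag form, called its *tag part*, and an affine form in $v$. The $j$-th *pencil* is $P_j=\operatorname{span}(u_j,w_j)$.

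For $J\subseteq[L]$ and $t\in\mathbb C$, put
$$G_t^J=\prod_{j\in J}(u_j+tw_j),\qquad G^J_\infty=\prod_{j\in J}w_j,\qquad V^J=\operatorname{span}_{\mathbb C}\{G_t^J: t\in\mathbb P^1\}.$$
By Vandermonde, any $|J|+1$ of the $G^J_t$ form a basis of $V^J$. We omit $J$ when $J=[L]$, and write $G_t=\sum_{m=0}^Lt^mE_m$. The *wire* of length $L$ is
$$W=\sum_{m=0}^LF_m(x)E_m,\qquad F_m(x)=\sum_{i=1}^3x^{(3L+4)^{3m+i}} .$$

**Lemma 3.4.** *The polynomials $x$ and $F_m,F_m',F_m''$ $(0\le m\le L)$ satisfy no nontrivial polynomial relation over $\mathbb C$ of degree at most $L+1$. In particular, if $\sum_m F_m\varphi_m=0$ for multivariate polynomials $\varphi_m$ of $x$-degree at most $L$, then every $\varphi_m$ is zero.*

*Proof.* The triple $F_m,xF_m',x^2F_m''$ is an invertible linear transform of the three monomials of $F_m$. Multiplying a relation by $x^{2L+2}$ thus gives a nontrivial relation among the monomials $x^{(3L+4)^i}$, $i\geq 0$, of degree at most $3L+3$ in each. This contradicts the uniqueness of expansions in base $3L+4$. □

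For a rational function $\varphi$, let $S(\varphi)$ be the smallest space of tag forms such that $\varphi$ is a function of these forms and $v$. It is the annihilator of the tag directions along which $\varphi$ is constant. The quantity $\operatorname{rk}\varphi=\dim S(\varphi)$ is subadditive under sums, products and quotients. Each irreducible factor $\pi$ of the reduced numerator or denominator of $\varphi$ has $S(\pi)\subseteq S(\varphi)$.

## 4 Structural results about gates

### 4.1 Sums of few gates

The first lemma combines rank clustering, as in [KS09], with the symmetry of $V$.

**Lemma 4.1.** *For every $\kappa$ one can compute $\rho$ such that the following holds when $L>\rho$. Suppose that at most $\kappa$ rational gates have their sum in $V\otimes\mathbb C(v)$. Then they can be partitioned into blocks of two kinds:*

- *blocks with sum zero;*
- *blocks with sum $p(v)G_t$, where $t\in\mathbb P^1$ and every member $N$ has $\operatorname{rk}(N/G_t)\le\rho$.*

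In a block of the second kind any one member determines $t$, because $\operatorname{rk}(G_t/G_{t'})=2L>2\rho$ for $t\ne t'$.

*Proof.* Call the gates $N_i$ and their sum $\Phi$, and use $\operatorname{rk}(N/N')$ as a distance. Let $R=R(2\kappa)$. In a minimal vanishing sum of at most $2\kappa$ rational gates, all distances are at most $R$. To see this, clear denominators, homogenize, remove the gcd and apply Theorem 3.1.

By pigeonhole there is an $r$, bounded in terms of $\kappa$, such that no distance between the $N_i$ lies in $(r,2r+2R]$. Being at distance at most $r$ is then an equivalence relation, and we call its classes *clusters*. Choose $\rho\ge\max(4,\kappa,\kappa r)$.

Let $\Gamma=(\mathbb C^*)^L\rtimes A_L$ act by scaling and permuting the pencils, and then dividing the function by the product of the scalars. This action preserves distances and fixes $\Phi$. For $\sigma\in\Gamma$, split $\sum N_i-\sum\sigma N_i=0$ into minimal vanishing sums. By the choice of $r$, none of these meets two clusters on the same side, and each cluster is linked by them to at most one cluster on the other side. Hence $\Gamma$ permutes the nonzero cluster sums. The torus is divisible, and $A_L$ has no nontrivial action on fewer than $L$ points. So $\Gamma$ fixes every cluster sum.

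Let $C$ be a nonzero cluster sum and $N$ a member of that cluster. Then $C=Ng$ with $\operatorname{rk}g\le\rho$. Every non-affine irreducible factor $\pi$ of $C$ is a factor of $g$. The sum of the spaces $S(\pi)$ over these factors is therefore $\Gamma$-invariant and has dimension less than $L$. A nonzero invariant space meets every pencil, so this sum is zero.

Thus each factor of $C$ that involves tags is affine. The torus fixes it up to a scalar, so it lies in one pencil. By transitivity of $A_L$,
$$C=p(v)\prod_{j=1}^L b(u_j,w_j)$$
for a homogeneous rational function $b$ of degree one.

Merge clusters with proportional $b$ into blocks, so that $\Phi=\sum_b p_b\,b^{\otimes L}$. There are at most $\kappa\le L-1$ pairwise non-proportional functions $b$, so the tensors $b^{\otimes(L-1)}$ are linearly independent. All second derivatives of $\Phi$ in $u_1,w_1$ vanish. Hence for each $b$, either $p_b=0$ or $b$ is linear. In the latter case $b^{\otimes L}$ is a multiple of some $G_t$, and $\operatorname{rk}(N/G_t)=\operatorname{rk} g\le\rho$. □

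### 4.2 Many gates in a low-degree family

The second lemma uses the classical equation for the flexes of a plane curve. Passing from divisibility at many points to high multiplicity of a resultant is an idea of Polishchuk and Spielman [PS94].

**Lemma 4.2.** *For every $s$ one can compute $b$ with the following property. Let $y$ be a tuple of variables, and let $\Psi,B\in\mathbb C[t,x,y]$ have $t$-degree at most $s$, with $B\neq0$. Let $t_1,\dots,t_b\in\mathbb C$ be distinct. Let $A_1,\dots,A_b\in\mathbb C[x]$, and suppose that the $3b$ polynomials $A_i,A_i',A_i''$ satisfy no nontrivial relation over $\mathbb C$ of degree at most $b$.*

*If every $\Psi(t_i)+A_iB(t_i)$ is a gate or zero, then $\Psi/B\in\mathbb C(t,x)$.*

*Proof.* Put $e=24(s+1)$, $\mu=\binom{e+4}{4}$ and $b=e\mu$. Suppose that $\Psi/B$ depends on $y$. After restricting to a generic line, $y$ is a single variable. Divide $\Psi$ and $B$ by their gcd, and discard the at most $s$ indices at which the gcd vanishes identically. At least $\mu+e$ indices remain. Let $D=\max(\deg_y\Psi,\deg_yB)\ge1$ and $K=\mathbb C(x)$.

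For a polynomial $T(x,y)$ define
$$H(T)=T_{xx}T_y^2-2T_{xy}T_xT_y+T_{yy}T_x^2 .$$
If $T$ is a gate, then $T$ divides $H(T)$ in $K[y]$. Indeed, a simple factor $y-\alpha x-\beta$ divides $H(T)$ by direct substitution. A factor of multiplicity $c\geq2$ divides it at least $3c-4\ge c$ times.

*A nonzero resultant.* Introduce indeterminates $\lambda_0,\lambda_1,\lambda_2$ and put $T=\Psi+\lambda_0B$. Form $H=H(T)$ using the rules $\partial_x\lambda_0=\lambda_1$ and $\partial_x\lambda_1=\lambda_2$. Let $\mathcal R\in K[t,\lambda_0,\lambda_1,\lambda_2]$ be the resultant of $T$ and $H$ in $y$, taken with formal degrees $D$ and $3D-2$. Its total degree is at most $6(s+1)D$.

Since $\Psi$ and $B$ are coprime, $T$ is irreducible of degree $D$ over $K(t,\lambda)$, and is coprime to $BT_y$. The coefficient of $\lambda_2$ in $H$ is $BT_y^2$, while $T$ does not involve $\lambda_2$. So $T\nmid H$, and $\mathcal R\ne0$.

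*High multiplicity.* Specialize at the point $z_i=(t_i,A_i,A_i',A_i'')\in K^4$. If $T$ becomes zero, then so does the Sylvester matrix. Otherwise $T$ becomes a gate of some $y$-degree $D'\le D$, and $\deg_yH\le3D'-2$. The image of the Sylvester map then consists of multiples of $T$ of degree at most $3D-3+D'$. So this matrix, of order $4D-2$, has rank at most $3D-2$. In both cases $\mathcal R$ vanishes to order at least $D$ at $z_i$.

By Theorem 3.2, all the $z_i$ lie on a hypersurface of degree at most $e$ over $K$. This bound no longer involves $D$.

*The contradiction.* Evaluate the $\mu$ monomials of degree at most $e$ at the points $z_i$. Every $\mu\times\mu$ minor of the resulting matrix vanishes. Each minor is a polynomial over $\mathbb C$ of degree at most $b$ in the $A_i,A_i',A_i''$, so by hypothesis it is the zero polynomial. Hence the points $(t_i,\lambda^{(i)})$ lie on a hypersurface of degree at most $e$ for *every* choice of $\lambda^{(i)}\in\mathbb C^3$.

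This is false. A nonzero polynomial of degree at most $e$ vanishes identically on at most $e$ of the hyperplanes $t=t_i$. So we can choose points one at a time, with unused indices, each lowering the dimension of the space of polynomials that vanish on the points so far. After at most $\mu$ choices that space is zero. □

## 5 The top fan-in of a wire

**Theorem 5.1.** *For every $k$ one can compute $L\geq2$ such that the following holds. Let $M\in\mathbb C[v]$ be a gate with no nonconstant factor in $\mathbb C[x]$. Let $h_0,h_\infty\in\mathbb C[v]$ satisfy $\tau(h_0)+\tau(h_\infty)\le k$, and put $h_t=0$ for all other $t$. Then*
$$\tau(MW+h_0G_0+h_\infty G_\infty)=\min\sum_{t\in\mathbb P^1}\tau(h_t+a_tM),$$
*where the minimum is over all finitely supported families $a_t\in\mathbb C[x]$ with $\sum_ta_tG_t=W$.*

The inequality $\le$ is immediate, and it bounds the left side by $L+1+k$. For the other direction, fix an optimal circuit. Append at most $k$ gates computing $-h_0G_0-h_\infty G_\infty$, to obtain
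$$MW=\sum_iT_i\quad\text{with at most }L+1+2k\text{ gates.}\tag{1}$$
In this section $O(1)$ denotes a quantity bounded by a computable function of $k$ alone, and $L$ is large compared with all such quantities. We will show that all but $O(1)$ of the $T_i$ have the form $a(x)MG_t$.

### 5.1 Bounding the bad factors

A *restriction* substitutes $\theta(v)+\zeta$ for the vector of tags. Here $\theta$ is affine and $\zeta$ ranges over a linear space, whose dimension we call $\delta$. The restriction is *admissible* if no pencil becomes zero.

Under an admissible restriction each pencil becomes a space of affine forms in $(\zeta,v)$. Give it weight $0$ if it contains a nonzero form in $v$ alone. Otherwise give it weight $1$ if it has dimension two, and weight $2$ if it has dimension one. Let $\omega$ be the total weight.

**Claim 5.2.** *Under an admissible restriction, at least $(2\delta-\omega)/3$ gates of (1) remain nonzero.*

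*Proof.* We use induction on $\delta$, the case $\delta=0$ being trivial.

If $\delta>0$, then $W$ depends on $\zeta$. Otherwise, by Lemma 3.4, no $E_m$ would depend on $\zeta$. Then neither would the nonzero product $\prod_j(u_j+tw_j)$, nor any of its factors, which forces $\delta=0$. So some surviving gate has a factor $l$ that involves $\zeta$.

*Case 1: the pencils containing $l$ have total weight at least $2$.* Impose $l=c$ for a generic constant $c$. These pencils get weight $0$. A pencil of positive weight contains $l-c$ for at most one $c$, so the restriction stays admissible and no weight increases. Thus $2\delta-\omega$ does not decrease, and induction applies.

*Case 2: they have total weight at most $1$.* Impose $l=0$, which kills a gate. The restriction stays admissible, and $\omega$ increases by at most $1$. Thus $2\delta-\omega$ drops by at most $3$, and induction applies. □

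Call an affine form *bad* if it involves tags but does not lie in a pencil.

**Claim 5.3.** *There are a space $S$ of tag forms with $\dim S=O(1)$, and a set $\mathcal K$ of affine forms with linearly independent tag parts in $S$, such that:*

1. *the span of $\mathcal K$ contains no pencil;*
2. *for each $T_i$, either some factor is in $\mathcal K$, or every bad factor has its tag part in $S$.*

*Proof.* Take a maximal family $l_1,\dots,l_B$ of bad factors of distinct gates whose tag parts are independent. We first show that $B=O(1)$.

At most $B$ of the spaces $Q_j=P_j\cap\operatorname{span}(l_1,\dots,l_B)$ are nonzero. Since the $l_i$ are bad, every nonzero element of $Q_j$ has at least two nonzero coordinates in the basis $(l_i)$. For each nonzero $Q_j$ we choose at most three pairs of indices, so that every nonzero element of $Q_j$ is nonzero at both indices of some chosen pair:

- If $\dim Q_j=1$, one pair suffices.
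- If three coordinate functionals on $Q_j$ are nonzero and pairwise non-proportional, take their three pairs.
- Otherwise the nonzero coordinate functionals form two proportionality classes. Each class has at least two members, and we take a pair from each.

The chosen pairs form a graph on $[B]$ with at most $3B$ edges. By Turán's theorem it has an independent set $I$ with $|I|\geq B/7$. The span of $\{l_i:i\in I\}$ meets every pencil trivially. Setting these forms to zero kills $|I|$ gates and gives an admissible restriction with $\delta=2L-|I|$ and $\omega\le L$. By Claim 5.2, there are at least $L+|I|/3$ gates in (1). Hence $B=O(1)$.

Start with $\mathcal K=\emptyset$, and let $S$ be the span of the tag parts of the $l_i$. By maximality, item 2 holds for all gates except the $B$ chosen ones.

To *close* $S$, repeatedly add any pencil that meets it in dimension one. Each step adds one dimension and one whole pencil, so closing at most doubles $\dim S$. Close $S$, and then treat the $B$ chosen gates in turn. If the current gate has a factor $l$ whose tag part is outside $S$, add $l$ to $\mathcal K$, add its tag part to $S$, and close $S$ again.

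Each such step preserves item 1. For a pencil inside the old $S$, the intersection with $\operatorname{span}\mathcal K$ is unchanged. For any other pencil, it grows from dimension zero to dimension at most one. □

### 5.2 Identifying the tags of most gates

The forms in $S$ may involve all the pencils. The next lemma lets us control them using only a few.

**Lemma 5.4.** *Let $J^*\subseteq[L]$ have size $O(1)$. There is a partition $[L]=J_0\cup J_1\cup J$, with $J^*\subseteq J_0$ and $|J_0|+|J_1|=O(1)$, such that:*

1. *the projection $S_1$ of $S$ to $\bigoplus_{j\notin J_0}P_j$ has dimension $|J_1|$;*
2. *if we substitute $(u_c,w_c)=m_c\cdot(\alpha_c,\beta_c)$ for $c\in J_1$, with new variables $m_c$ and generic constants $\alpha_c,\beta_c$, then the coefficients of the $m_c$ in a basis of $S_1$ form an invertible matrix.*

*Proof.* Start with $J_0=J^*$. While some nonzero element of $S_1$ involves fewer than $\dim S_1$ pencils, move those pencils into $J_0$. Each move lowers $\dim S_1$.

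Now choose the members of $J_1$ and their vectors $(\alpha_c,\beta_c)$ one at a time. While fewer than $\dim S_1$ are chosen, some nonzero element of $S_1$ vanishes on all the chosen vectors. It involves an unchosen pencil, and we choose a vector there on which it is nonzero. This yields an invertible matrix, and invertibility is an open condition. □

**Claim 5.5.** *There are a set $J'$ of $L-O(1)$ pencils and a set $I$ of $L-O(1)$ gates such that $T_i=q_iG^{J'}_{t_i}$ for $i\in I$. Here the $t_i\in\mathbb C$ are distinct, and each factor of $q_i$ has its tag part in $S+\sum_{j\notin J'}P_j$.*

*Proof.* Choose $J^*$ of size $O(1)$ so that the equations $\mathcal K=0$ can be solved for some of the tags of $J^*$, and apply Lemma 5.4. Let $z$ be a generic point of $\{\mathcal K=0\}$. No pencil vanishes at $z$, and the tags of $z$ outside $J_0$ are generic.

We restrict to an affine subspace through $z$, as follows.

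- Fix the forms in $S_1$ to their values at $z$.
- For $c\in J_1$, set $(u_c,w_c)$ to $m_c$ times its value at $z$. By Lemma 5.4, each $m_c$ becomes an affine form in the tags of $J$. It is nonzero, since it equals $1$ at $z$.
- Set the tags of $J_0$ to affine functions of $v$ that agree with $z$ and make $\mathcal K$ vanish.

Gates with a factor in $\mathcal K$ vanish. In the other gates, every bad factor becomes a form in $v$. Let $b_{ij}$ be the product of the factors of $T_i$ that lie in $P_j$. After division by $\prod_c m_c$, equation (1) reads
$$M\sum_mF_m\varphi_m=\sum_ip_i(v)N_i,\qquad N_i=\prod_{c\in J_1}m_c^{e_{ic}}\prod_{j\in J}b_{ij},\quad e_{ic}\in\mathbb Z.$$
Here $\sum_mt^m\varphi_m=\gamma(t,v)G^J_t$ for a nonzero polynomial $\gamma$ of $x$-degree at most $L$.

The $N_i$ are rational gates in the tags of $J$ alone. Consider a $\mathbb C$-linear functional on rational functions of these tags that kills every $N_i$. By Lemma 3.4 it kills every $\varphi_m$, and hence it kills $V^J$. Therefore $V^J\subseteq\operatorname{span}_{\mathbb C}\{N_i\}$. The number of gates in (1) shows that the codimension $\kappa$ of this inclusion is $O(1)$.

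Choose $\kappa$ of the $N_i$ that form a basis modulo $V^J$, and call them *basic*. For every other $i$, subtract a combination of basic gates from $N_i$ to get an element of $V^J$. These elements span $V^J$.

Apply Lemma 4.1, with parameter $\kappa+1$, to each of these elements. A block that contains a basic gate sums to a multiple of one of at most $\kappa$ fixed products $G_t^J$, because that gate determines $t$. The only other possible block is $\{N_i\}$. It follows that at least $|J|+1-\kappa$ of the $N_i$ are scalar multiples of distinct products $G_{t_i}^J$.

Let $I$ index these gates, omitting one with $t_i=\infty$ if it occurs. Let $J'$ be the set of $j\in J$ such that no $m_c$ lies in $P_j$. By unique factorization, $b_{ij}$ is a scalar multiple of $u_j+t_iw_j$ for all $i\in I$ and $j\in J'$. □

### 5.3 Identifying their remaining factors

**Claim 5.6.** *All but $O(1)$ gates of (1) have the form $a(x)MG_t$ with $a\in\mathbb C[x]$.*

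*Proof.* We may assume that $|I|\le L+1$. Extend $(t_i)_{i\in I}$ to $L+1$ distinct complex numbers and expand $W=\sum_iA_iG_{t_i}$. The $A_i$ are linearly independent $\mathbb C$-combinations of the $F_m$. By (1),
$$\sum_{i\in I}(T_i-A_iMG_{t_i})\quad\text{is a sum of }O(1)\text{ gates.}\tag{2}$$

Apply Lemma 5.4 afresh with $J^*=[L]\setminus J'$. For $i\in I$ we can now write $T_i=q_iG_{t_i}^{J_1\cup J}$, where $q_i$ is a gate in $v$, the tags of $J_0$ and a basis of $S_1$. Regard all of these as base variables, and put
$$B(t)=MG_t^{J_0},\qquad \eta_i=q_i-A_iB(t_i).$$

Substitute $(u_c,w_c)=m_c(\alpha_c,\beta_c)$ generically for $c\in J_1$. The new base variables and the tags of $J$ then form a coordinate system, so no information about $q_i$ is lost. Let $\gamma(t)=\prod_c(\alpha_c+t\beta_c)$, which is nonzero at every $t_i$. Divide (2) by $\prod_cm_c$ and apply Lemma 4.1. For some set $Z\subset\mathbb P^1$ of size $O(1)$, this gives
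$$\sum_{i\in I}\gamma(t_i)\,\eta_i\,G^J_{t_i}=\sum_{t\in Z}p_tG_t^J .$$

Let $\pi$ be the monic polynomial whose roots are the finite points of $Z$. For $0\le e\le|J|-|Z|$, there is a linear functional on $V^J$ that sends $G_t^J$ to $\pi(t)t^e$ for all $t\in\mathbb C$. It kills the right side, including $G^J_\infty$ if $\infty\in Z$. So, after we remove from $I$ the indices with $t_i\in Z$,
$$\sum_{i\in I}\gamma(t_i)\pi(t_i)\,\eta_i\,t_i^e=0\qquad(0\le e\le|J|-|Z|).$$

These are the parity checks of a generalized Reed–Solomon code of dimension $O(1)$. Hence there are nonzero constants $c_i$, and a polynomial $\Psi$ in $t$ and the base variables with $t$-degree $O(1)$, such that $c_i\eta_i=\Psi(t_i)$. In other words,
$$\Psi(t_i)+c_iA_iB(t_i)=c_iq_i\quad\text{is a gate for every }i\in I.$$

For large $L$, Lemma 3.4 supplies the hypothesis of Lemma 4.2, so $\Psi/B\in\mathbb C(t,x)$. This quotient is a polynomial, because $B$ has no nonconstant factor in $\mathbb C[t,x]$. Therefore $q_i\in\mathbb C[x]\cdot B(t_i)$ for all $i\in I$. □

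### 5.4 Proof of Theorem 5.1

Set aside those gates of the optimal circuit that have the form $a(x)MG_t$. By Claim 5.6, only $O(1)$ gates remain, and their sum lies in $V\otimes\mathbb C[v]$. Lemma 4.1 splits them into blocks with sums $p(v)G_t$. Setting the tags to constants with $G_t=1$ shows that $p$ is a polynomial and that $\tau(p)$ is at most the size of its block.

Collecting terms, we obtain
$$MW+h_0G_0+h_\infty G_\infty=\sum_tp_tG_t,$$
where $\sum_t\tau(p_t)$ is at most the optimal top fan-in. Moreover $p_t-h_t\in\mathbb C[x]M$ for all but $O(1)$ values of $t$.

Reduce the coefficients in $\sum_t(p_t-h_t)G_t=MW$ modulo the vector space $\mathbb C[x]M$. This leaves a linear relation among $O(1)$ of the $G_t$, which are independent. So $p_t=h_t+a_tM$ with $a_t\in\mathbb C[x]$ for every $t$, and $\sum_t a_tG_t=W$. □

## 6 From wires to completion problems

### 6.1 A pencil of cubics

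Let $z_1,z_2$ be new variables, and put
$$z_3=2-z_1-z_2,\qquad N_0=z_1z_2z_3,\qquad Q=z_1z_2+z_2z_3+z_3z_1+x^2-1 .$$
Note that $\tau(Q)\le3$. Expanding both sides verifies the identity
$$N_0-tQ=(z_1-t)(z_2-t)(z_3-t)+t(t-1-x)(t-1+x).\tag{3}$$
In particular, $N_\pm=N_0-(1\pm x)Q$ are gates.

**Lemma 6.1.** *Let $M\in\mathbb C[v]$ be a gate with no nonconstant factor in $\mathbb C[x]$. Let $a\in\mathbb C[x]$ and $\Phi=aN_0-Q$. Then:*

1. *$\tau(M\Phi)\ge2$, with equality if $a(0)=1$;*
2. *$\tau(M\Phi)\ge3$ if $a(0)\ne1$ and $\deg a>14$.*

*Proof.* We work with polynomials in $z_1,z_2$ over $\mathbb C(v)$. Up to scalars, the only nonzero members of $\operatorname{span}(N_0,Q)$ with a factor of degree one are $N_0,N_+,N_-$. Indeed, $Q$ is a nondegenerate conic. Also, the product $(z_1-t)(z_2-t)(z_3-t)$ cannot be a nonzero constant on a line, so by (3) a linear factor of $N_0-tQ$ forces $t\in\{0,1\pm x\}$.

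Hence $\Phi$ has no factor of degree one, and $\tau(M\Phi)\ge2$. The expansions of $\Phi$ in pairs of these three gates are
$$\Phi=\tfrac12\Big(a+\tfrac{1-a}{x}\Big)N_++\tfrac12\Big(a-\tfrac{1-a}{x}\Big)N_-=\Big(a-\tfrac1{1\pm x}\Big)N_0+\tfrac1{1\pm x}N_\pm.\tag{4}$$
The first expansion completes item 1.

For item 2, suppose that $M\Phi=c_1U_1+c_2U_2$, where $c_i\in\mathbb C[v]$ and $U_i$ is a product of affine forms that involve $z_1$ or $z_2$. The $U_i$ are coprime and not both constant, so they are linearly independent.

We claim that both have degree at most $6$. If either has degree above $3$, then their top-degree parts in $z_1,z_2$ are proportional. Their factors are not all parallel, since the top-degree part of $\Phi$ is $-az_1z_2(z_1+z_2)$. On the line given by any factor of $U_1$, the polynomial $U_2$ is nonzero of degree at most $3$. So at most three factors of $U_2$ are not parallel to that line. Using two non-parallel lines proves the claim.

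Since $\Phi\in\operatorname{span}(U_1,U_2)$, we have
$$a\cdot(U_1\wedge U_2\wedge N_0)=U_1\wedge U_2\wedge Q .$$
In the monomial basis, all coordinates are polynomials in $v$, and those on the right have $x$-degree at most $14$. Since $\deg a>14$, both sides vanish. Thus $\operatorname{span}(U_1,U_2)=\operatorname{span}(N_0,Q)$.

So $U_1,U_2$ are multiples of two of $N_0,N_+,N_-$, and the top-degree parts show that the multipliers are constants. By (4), some $c_i$ then has a pole at $x=0$ or $x=\pm1$, a contradiction. □

### 6.2 Adjoining free univariate polynomials

**Lemma 6.2.** *Let $M$ be as in Lemma 6.1, and let $W$ be the wire that Theorem 5.1 gives for the parameter $k+3$. For $h\in\mathbb C[v]$ with $\tau(h)\le k$, put*
$$f=N_0MW+N_0hG_0-MQG_\infty.$$
*Then*
$$\min_{a\in\mathbb C[x]}\tau(h+aM)\ \le\ \tau(f)-(L+2)\ \le\ \min_{a\in\mathbb C[x],\ a(0)=1}\tau(h+aM).$$

*Proof.* Apply Theorem 5.1 with the gate $N_0M$. It shows that $\tau(f)$ is the minimum of
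$$\tau(h+a_0M)+\tau\big(M(a_\infty N_0-Q)\big)+\#\{t\in\mathbb C^*:a_t\ne0\}$$
subject to
$$\sum_{t\in\mathbb C}a_tt^m=F_m\quad(0\le m<L),\qquad a_\infty+\sum_{t\in\mathbb C}a_tt^L=F_L .$$

The third term is at least $L-1$, because $F_1,\dots,F_{L-1}$ are linearly independent. If it is at least $L$, the lower bound follows from Lemma 6.1(1).

If it equals $L-1$, the equations for $0<m<L$ express the $a_t$ with $t\in\mathbb C^*$ as $\mathbb C$-combinations of $F_1,\dots,F_{L-1}$. Then $a_\infty$ is a nonzero $\mathbb C$-combination of the $F_m$, so $a_\infty(0)=0$ and $\deg a_\infty>14$. By Lemma 6.1(2) the second term is at least $3$, and the lower bound follows again.

For the upper bound, let $a(0)=1$. Take $a_0=a$ and $a_\infty=a+F_L-F_0$. For each $L$-th root of unity $t$, take
$$a_t=\frac1L\Big(F_0-a+\sum_{m=1}^{L-1}t^{-m}F_m\Big).$$
The constraints hold, and $a_\infty(0)=1$. □

A *completion* of $h$ with respect to pairs $(x_1,M_1),\dots,(x_g,M_g)$ is a polynomial $h+\sum_ia_i(x_i)M_i$. Here the $x_i$ are base variables, not necessarily distinct, and the $a_i$ are arbitrary univariate polynomials over $\mathbb C$.

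**Theorem 6.3.** *Let $k\in\mathbb N$. Let $M_1,\dots,M_g\in\mathbb Q[v]$ be gates such that the factors of $M_i$ lying in $\mathbb C[x_i]$ have rational roots. One can compute integers $c,\Delta$, a polynomial $f^*$, and a gate $\Pi$ in new variables, both with rational coefficients, such that for every $h\in\mathbb C[v]$ with $\tau(h)\le k$,*
$$\tau(f^*+\Pi h)=c+\min\{\tau(h'):h'\text{ is a completion of }h\}.$$
*Moreover, suppose that a completion with all $\deg a_i\le D$ has a circuit with $k'$ gates and formal degree at most $D$. Then $f^*+\Pi h$ has a circuit with at most $c+k'$ gates and formal degree at most $D+\Delta$.*

*Proof.* First assume that no $M_i$ has a nonconstant factor in $\mathbb C[x_i]$. Attach a point $\xi_i\in\{0,1\}$ to each pair. By induction on $g$, we construct $c,f^*,\Pi$ such that $\tau(f^*+\Pi h)-c$ lies between two minima: the one over all completions, and the one over completions with $a_i(\xi_i)=1$ for all $i$.

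For $g=0$, take $c=0$, $f^*=0$ and $\Pi=1$. For the inductive step, take $c,f^*,\Pi$ for the first $g-1$ pairs and the parameter $k+1$. Then $\tau(f^*+\Pi h)\le c+k+g$. Apply Lemma 6.2 to $f^*+\Pi h$ with this bound, the gate $\Pi M_g$ and the variable $x_g-\xi_g$.

The result again has the required form, with $N_0G_0\Pi$ in place of $\Pi$. The lemma bounds its top fan-in on both sides in terms of $\tau\big(f^*+\Pi(h+a_gM_g)\big)$. The inductive hypothesis applies to this quantity, since $\tau(h+a_gM_g)\le k+1$.

Now list each pair twice, once with $\xi=0$ and once with $\xi=1$. Every univariate polynomial is a sum $a+\tilde a$ with $a(0)=\tilde a(1)=1$ and $\deg\tilde a\le1$. So the two minima agree.

In the general case, write $M_i=M\,l_1\cdots l_e$, where the $l_j\in\mathbb Q[x_i]$ are the affine factors in $x_i$ alone. With new variables $y_j$, replace the pair $(x_i,M_i)$ by the $2^e$ pairs
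$$\Big(x_i,\ M\prod_{j=1}^e(y_j+\epsilon_jl_j)\Big),\qquad\epsilon\in\{0,1\}^e .$$
The gate $M_i$ is a signed sum of these gates, so every old completion is a new one. Conversely, setting $y=0$ turns a new completion into an old one. The minimum is therefore unchanged.

The degree bound follows by induction from the explicit circuits in Lemma 6.2 and (4). Each step adds to the formal degree a computable amount that does not depend on $h$ or the $a_i$. □

## 7 Encoding equations as completion problems

### 7.1 Two tests for gates

**Lemma 7.1.** *Let $C_1,\dots,C_r\in\mathbb C[v]$ be linearly independent, and let $e_1,\dots,e_r$ be new variables. If $\tau(\sum_je_jC_j)\le r$, then $\operatorname{span}(C_1,\dots,C_r)$ has a basis of gates.*

*Proof.* After we impose fewer than $r$ affine equations with independent $e$-parts, the polynomial still depends on $e$. So we can successively choose factors $l_1,\dots,l_r$ of distinct gates, with independent $e$-parts. This uses all the gates.

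Write the polynomial as $C_0'(v)+\sum_il_iC_i'(v)$, where $C_1',\dots,C_r'$ is a basis of the span. Setting all $l_i=0$ gives $C'_0=0$. Setting $l_i=1$ and the others to zero shows that $C_i'$ is a gate. □

**Lemma 7.2.**

1. *A sum of three or more univariate polynomials of degree at least $2$, in distinct variables, is not a gate.*
2. *Let $a\in x^2\mathbb C[x]$ and $b\in y^2\mathbb C[y]$ satisfy $a(1)=b(1)=1$. If $a(x)-b(y)$ is a gate, then $a=x^N$ for an integer $N\ge2$.*

*Proof.* In both cases the gradient has finitely many zeros, so there is no repeated factor. With three or more variables, no two of the hyperplanes can meet either. A gate would then be a polynomial in one linear form, and would have a nonzero mixed second derivative. This proves item 1.

In item 2, let $N=\deg a$. The factors are $x-\sigma_i(y)$ for $N$ distinct invertible affine maps $\sigma_i$, and $a\circ\sigma_i=b$. So the group of affine maps preserving $a$, which is finite, has at least $N$ elements. A finite group of affine maps of $\mathbb C$ consists of rotations about a point $\beta$. Hence $a=\lambda(x-\beta)^N+\lambda'$. The conditions $a'(0)=a(0)=0$ and $a(1)=1$ give $a=x^N$. □

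### 7.2 Proof of Theorem 1.1

*The equations.* Start from Theorem 3.3. Introduce unknowns for intermediate values, use $2XY=(X+Y)^2-X^2-Y^2$, and shift all unknowns by $2$. This gives a system in integers $N_j\geq2$, with $N_1=\nu+2$, that consists of affine equations and equations $N_i=N_j^2$. Replace each of the latter, using a new unknown $N_{i'}$, by
$$N_{i'}=N_i+1,\qquad N_{i'}^2-N_i^2=2N_j^2+1 .$$

We obtain rational affine subspaces $\mathcal A,\mathcal B\subseteq\mathbb C^r$. Write $\mathcal A_\nu=\{\alpha\in\mathcal A:\alpha_1=\nu+2\}$. A complex number $\nu$ lies in $\mathcal S$ if and only if there are integers $N_j\ge2$ with
$$(N_j)_j\in\mathcal A_\nu\quad\text{and}\quad(N_j^2)_j\in\mathcal B.\tag{5}$$
Since $\mathcal S$ is infinite, $\mathcal B$ is nonempty and $\alpha_1$ is nonconstant on $\mathcal A$. So $\mathcal A_\nu=\alpha(\nu)+\mathcal A'$ and $\mathcal B=\beta+\mathcal B'$. Here $\alpha(\nu)$ is affine in $\nu$, the spaces $\mathcal A',\mathcal B'$ are linear, and everything is defined over $\mathbb Q$.

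*The completion problem.* Let $\vartheta=x\frac{d}{dx}$. Choose $\pi_0,\pi_1,\pi_2\in\operatorname{span}_{\mathbb Q}(x^2,x^3,x^4)$ with $(\vartheta^i\pi_j)(1)=\delta_{ij}$ for $0\le i,j\le2$. Put
$$h_\nu=\sum_{j=1}^re_j\big(\pi_0(x)+\alpha_j(\nu)\pi_1(x)+\beta_j\pi_2(x)-y_j^2\big),$$
so that $\tau(h_\nu)\le2r$. With one more variable $s$, take the following pairs:

- $\big(x,\ e_jx^2(x-1)^3\big)$ and $\big(y_j,\ e_jy_j^2(y_j-1)\big)$, for $j\in[r]$;
- $\big(s,\ \pi_1(x)\sum_j\lambda_je_j\big)$, for $\lambda$ in a rational basis of $\mathcal A'$;
- $\big(s,\ \pi_2(x)\sum_j\lambda_je_j\big)$, for $\lambda$ in a rational basis of $\mathcal B'$.

Setting $s=0$ cannot increase $\tau$, so only completions free of $s$ matter. These are exactly the polynomials $\sum_je_jC_j$ with $C_j=a_j(x)-b_j(y_j)$, where $a_j,b_j$ are normalized as in Lemma 7.2(2) and
$$\big((\vartheta a_j)(1)\big)_j\in\mathcal A_\nu,\qquad\big((\vartheta^2a_j)(1)\big)_j\in\mathcal B.\tag{6}$$

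*Completeness.* If (5) holds, take $C_j=x^{N_j}-y_j^{N_j}$. This completion has top fan-in at most $r$.

*Soundness.* Suppose that a completion has top fan-in at most $r$. The $C_j$ are independent, so by Lemma 7.1 their span has a basis of gates $\sum_j\lambda_jC_j$. By Lemma 7.2(1), each basis element is of one of two types:

- exactly one $\lambda_j$ is nonzero;
- exactly two coefficients $\lambda_i,\lambda_j$ are nonzero, and $\lambda_ia_i+\lambda_ja_j=0$.

In the second type, evaluation at $1$ gives $\lambda_i=-\lambda_j$ and $a_i=a_j$.

Fix $j$. The nonzero functional $\lambda\mapsto\sum_{i:\,a_i=a_j}\lambda_i$ vanishes on all elements of the second type, so it is nonzero on a basis element of the first type. Thus $C_i$ is a gate for some $i$ with $a_i=a_j$. By Lemma 7.2(2), $a_j=x^{N_j}$ for an integer $N_j\geq 2$. Now (6) becomes (5), so $\nu\in\mathcal S$.

*Conclusion.* By Theorem 6.3, $\tau(f^*+\Pi h_\nu)\le c+r$ if and only if $\nu\in\mathcal S$. This polynomial is affine in $\nu$, and clearing denominators gives $f_0+\nu f_1$. □

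*Proof of Corollary 1.2.* Apply Theorem 1.1 to an undecidable $\mathcal S$. This gives item 1 for one value of $k$.

For new variables $y,y'$ we have $\tau(f+yy')=\tau(f)+1$. For the lower bound, kill a gate by substituting for $y$, and then set $y'=0$. So item 1 holds for all larger $k$.

For a given $D$, the existence of a $\Sigma\Pi\Sigma(k)$ circuit of formal degree at most $D$ amounts to the solvability of a polynomial system over $\mathbb C$, which is decidable. If item 2 failed for some $\beta$, taking $D=\beta(f)$ would contradict item 1. □

### 7.3 Proof of Theorem 1.3

We reduce from $r$-SUM. The input consists of integer lists $X_1,\dots,X_r$ and a target $z$, and the question is whether $z$ is a sum of one entry from each list. This problem is W[1]-hard with parameter $r$ [DF95, ALW14]. Add a large constant to all entries, and $r$ times that constant to $z$. We may then assume that all entries are positive and that $z$ exceeds $r-1$ times the largest entry.

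Let $Z_1,\dots,Z_r\in\mathbb Q[x]$ be the Lagrange basis for the points $1,\dots,r$. Put
$$H_j=\prod_{i\in[r]\setminus\{j\}}(1-x/i)\prod_{a\in X_j}(1+ax),$$
$$h=\sum_{j=1}^re_j\Big(H_j+y\big(1+(H_j'(0)-z/r)x\big)+y_jZ_j\Big).$$
Then $\tau(h)\le3r$. Use the pairs $(x,\,e_jyx^2)$ and $\big(x,\,e_jy_j\prod_{i=1}^r(x-i)\big)$ for $j\in[r]$, and the pairs $(s,\,(e_1-e_j)xy)$ for $2\le j\le r$.

The completions free of $s$ are the sums $\sum_j e_jC_j$ with $C_j=H_j+y\,b_j(x)+y_j\tilde b_j(x)$, where
$$b_j(0)=1,\qquad \tilde b_j(i)=\delta_{ij}\ \ (i\in[r]),\qquad \sum_j\alpha_j=z\ \text{ for }\alpha_j=H_j'(0)-b_j'(0).$$

Suppose that entries $\alpha_j\in X_j$ sum to $z$. Take $b_j=H_j/(1+\alpha_jx)$ and $\tilde b_j=b_j/b_j(j)$. Then every $C_j$ is a gate. So this completion has a circuit with $r$ gates and formal degree at most $D=\max_j|X_j|+r$.

Conversely, suppose that a completion has top fan-in at most $r$. A gate in the span of the $C_j$ has degree one in $(y,y_1,\dots,y_r)$, so it is a polynomial in $x$ times one affine form. The $\tilde b_j$ are pairwise non-proportional, so such a gate is a multiple of a single $C_j$. By Lemma 7.1, every $C_j$ is a gate.

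It follows that $H_j=b_j\cdot(1+\alpha_jx)$. Thus each $\alpha_j$ either lies in $X_j$ or is a nonpositive rational. The size of $z$ excludes the second possibility, so the $r$-SUM instance has a solution.

Now apply Theorem 6.3. The pairs depend only on $r$, so $c,\Delta,f^*,\Pi$ and the number of variables depend only on $r$. Homogenize $f^*+\Pi h$ to the larger of its own degree and $D+\Delta$.

If the instance has a solution, the resulting form has Chow rank at most $c+r$. If it has none, then even the dehomogenized polynomial has $\tau>c+r$. The form can be written down in time $g(r)$ times a fixed polynomial in the input length, for a computable $g$. □

## 8 Future Work

We do not know the least $k$ for which $\tau(f)\le k$ is undecidable, or whether the problem is undecidable for bivariate polynomials. Our construction uses the splitting of univariate polynomials throughout, so it does not settle decidability over $\mathbb R$. For homogeneous circuits over $\mathbb C$, Theorem 1.3 leaves room for an algorithm that is polynomial for each fixed $k$, and it would be interesting to find one or to prove NP-hardness for some constant $k$.
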